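# The Cryptographic Limits of Collusion-Free Teaching

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the teaching model of Goldman and Mathias (1996), a learner must identify the target from every correctly labelled superset of a small sample chosen by a teacher. With unlimited computation this is always possible. We ask when it is possible in polynomial time, allowing the learner advice and arbitrary circuits as hypotheses.

We show that a class can be taught to such a learner if and only if it can be taught from samples covering all but an inverse-polynomial fraction of the domain. Consequently, every PAC-learnable class is teachable, even if the PAC algorithm needs membership queries and time exponential in the number of variables. In the other direction, we obtain what appear to be the first representation-independent computational hardness results for this model. If one-way functions exist, Boolean circuits are not teachable. If local pseudorandom generators with polynomial stretch exist, conjunctions of $t(n)$ DNF formulas are teachable exactly when $t$ is bounded. Finally, every class is teachable on average if and only if infinitely-often one-way functions do not exist.

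## 1 Introduction

A teacher who knows the target concept can choose examples that are far more useful than random ones. Such a teacher can also cheat, by using the examples to spell out a description of the target. Goldman and Mathias (1996) proposed a widely adopted safeguard: an adversary may add any correctly labelled examples to the teacher's sample, and the learner must still succeed.

The safeguard costs little in data, since a concept with an $s$-bit description can always be taught with $s$ examples. Its cost in computation is much less understood. Goldman and Mathias showed that a polynomial-time learner exists whenever the class is exactly learnable in deterministic polynomial time from example-based queries. Mathias (1997) observed that all classes known to be teachable were already efficiently learnable, and turned to an interactive model in order to cover randomized learners and DNF formulas.

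The negative results known to us, such as those for nondeterministic automata (de la Higuera, 1997; Angluin et al., 2022), rest on concepts that differ only on very long examples. They do not concern running time. This leaves open which classes can be taught to an efficient learner, and even whether any class of efficiently computable Boolean functions cannot.

The cryptographic hardness of learning (Kearns and Valiant, 1994; Angluin and Kharitonov, 1995) does not decide the matter. For example, consider a pseudorandom function with $n$-bit keys and $n$-bit inputs. It cannot be learned efficiently, but a teacher can present the key as an instance. We will see that this class remains teachable whatever the adversary adds.

Our answer has three parts.

(1) *Only almost complete samples matter.* For every class, an efficient learner can be made to succeed on all samples that omit an inverse-polynomial fraction of the domain (Theorem 5). Teachability is therefore equivalent to the ability to fill in the last few labels of a truth table (Corollary 8). It follows that PAC learnability implies teachability (Theorem 10).

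(2) *Filling in these labels can be hard.* Under standard cryptographic assumptions, circuits are not teachable (Theorem 13). Hardness begins at depth three, precisely when the top fan-in is unbounded (Theorem 15). These results allow a computationally unbounded teacher and any efficiently evaluable form of hypothesis.

(3) *On average, cryptography is the only obstacle.* Some class fails to be teachable for randomly chosen targets if and only if one-way functions exist (Theorem 17).

Our learners are non-uniform. This strengthens the negative results and weakens the positive ones. A standard circuit lower bound would remove the advice from the characterization (Remark 9).

The proofs use several known techniques. Implementing the halving algorithm by sampling is due to Bshouty et al. (1996), and the use of least counterexamples to make a sample robust is due to Goldman and Mathias (1996). Our encoding of strings as sets of instances is that of Parvaresh and Vardy (2005), as analyzed by Guruswami et al. (2009). Pseudorandom functions with short inputs are used as in Razborov and Rudich (1997). Local generators were applied to the hardness of learning from random examples by Applebaum and Raykov (2016) and Daniely and Vardi (2021). The link between inversion and average-case prediction goes back to Impagliazzo and Levin (1990); see also Hirahara and Nanashima (2023).

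## 2 Preliminaries

Let $X_n=\{0,1\}^n$. Logarithms are to base 2.

A *class* $\mathcal C$ is given by a polynomial-time algorithm that maps a description $r$ and an instance $x$ to a bit $C_r(x)$. For $n,s\ge1$, we write $\mathcal C_{n,s}$ for the set of concepts $C_r:X_n\to\{0,1\}$ with $r\in\{0,1\}^s$. For circuits and formulas we use a standard encoding that permits padding.

A *sample* is a set of labelled examples $(x,y)\in X_n\times\{0,1\}$. The complete sample of a concept $C$ is $G(C)=\{(x,C(x)):x\in X_n\}$.

**Definition 1.** A *learner* receives $n$, $s$ and a sample $S$, and outputs a Boolean circuit. It is *efficient* if it runs in time polynomial in $n+s+|S|$, given an advice string of polynomial length that depends only on $n$, $s$ and $|S|$.

**Definition 2 (after Goldman and Mathias, 1996).** A set $T\subseteq G(C)$ *teaches* $C$ to a learner if, on every $S$ with $T\subseteq S\subseteq G(C)$, the learner outputs a circuit computing $C$.

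A class $\mathcal C$ is *teachable* if there are an efficient learner and a polynomial $p$ such that, for all $n,s$ and all $r\in\{0,1\}^s$, some set of at most $p(n+s)$ examples teaches $C_r$. It is *teachable on average* if, for all $n,s$, this holds for at least two thirds of the strings $r\in\{0,1\}^s$.

The teacher is computationally unbounded, as in the semi-polynomial teaching of Goldman and Mathias. Bounded-error randomized learners are covered as well: take a majority vote over repeated runs and fix the coins as advice.

By a *one-way function* we mean a polynomial-time function that no polynomial-size circuit family inverts with inverse-polynomial probability on all large input lengths. This is the infinitely-often notion, which is implied by the usual one. We need two standard results, stated in the corresponding form.

**Proposition 3.**

(a) *(Håstad et al., 1999; Goldreich et al., 1986.) If one-way functions exist, there is a polynomial-time Boolean function $F(\kappa,x)$, where $\kappa,x\in\{0,1\}^\lambda$, with the following property. No polynomial-size oracle circuit family distinguishes $F(\kappa,\cdot)$, for uniform $\kappa$, from a random function with advantage at least $1/10$ for all large $\lambda$.*

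(b) *(Impagliazzo and Luby, 1989.) Suppose one-way functions do not exist. For every polynomial-time function $g$ and every constant $c$, there is a polynomial-size family $I$ of randomized circuits such that, for all $\lambda$ and uniform $w\in\{0,1\}^\lambda$, the pairs $(w,g(w))$ and $(I(g(w)),g(w))$ have statistical distance at most $\lambda^{-c}$.*

## 3 Efficient Teaching and the Completion Property

The following notion asks the learner to succeed only when nearly all labels are given.

**Definition 4.** A class $\mathcal C$ is *completable* if there are an efficient learner and a polynomial $p\ge2$ such that every $C\in\mathcal C_{n,s}$ has a set $T\subseteq G(C)$ of at most $p(n+s)$ examples with the following property. The learner outputs a circuit for $C$ whenever
$$T\subseteq S\subseteq G(C)\qquad\text{and}\qquad |S|>\Bigl(1-\frac1{p(n+s)}\Bigr)2^n .$$
*Completable on average* is defined as in Definition 2.

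On such samples, an efficient learner may spend time polynomial in $2^n+s$. All other samples can be handled regardless of the class.

**Theorem 5.** *For every class $\mathcal C$ there are a polynomial $p$ and a learner that takes an additional input $k\ge2$, runs in time polynomial in $n+s+k+|S|$ with advice depending only on $n$ and $s$, and has the following property. For every $k$, each $C\in\mathcal C_{n,s}$ has a set $T\subseteq G(C)$ of at most $p(n+s+k)$ examples such that the learner outputs a circuit for $C$ whenever*
$$T\subseteq S\subseteq G(C)\qquad\text{and}\qquad |S|\le(1-1/k)\,2^n .$$

The proof needs two lemmas. The first says that the adversary cannot suppress a message without supplying almost the whole domain. It is proved in Appendix A.

**Lemma 6.** *For $n,s\ge1$ and $k\ge2$, one can assign to each $r\in\{0,1\}^s$ a set $\mathrm{Enc}(r)\subseteq X_n$ of size polynomial in $n+s+k$ so that the following holds. Given any $U\subseteq X_n$ with $|U|\le(1-1/k)2^n$, a deterministic algorithm computes, in time polynomial in $n+s+k+|U|$, a set $R\subseteq\{0,1\}^s$ containing every $r$ with $\mathrm{Enc}(r)\subseteq U$.*

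The adversary can still add messages of its own, so sending a description of the target is not enough. Instead, the teacher will send descriptions that are least, in a fixed order, among all those passing some test. No added description can displace them.

For a sample $Z$ and an example $e=(x,y)$, let
$$V(Z)=\{r\in\{0,1\}^s: Z\subseteq G(C_r)\},\qquad W(Z,e)=\{r\in V(Z):C_r(x)\ne y\}.$$
Call $(Z,e)$ *light* if $|Z|\le50s$, $V(Z)\neq\emptyset$ and $|W(Z,e)|\le|V(Z)|/72$.

Identify $\{0,1\}^s$ with the field of $2^s$ elements. An affine map $g(r)=\alpha r+\beta$ orders this set by the value $g(r)$, read as an integer in $[0,2^s)$, with ties broken lexicographically.

**Lemma 7.** *Let $K=8(n+2)(50s+1)$. There are affine maps $g_1,\dots,g_K$ such that, for every light pair $(Z,e)$, the $g_j$-least element of $V(Z)$ lies in $W(Z,e)$ for fewer than $K/2$ indices $j$.*

**Proof.** Fix a light pair, and abbreviate its two sets by $V$ and $W$. We may assume $W\ne\emptyset$, so that $|V|\ge72$. Let $\tau=\lceil 8\cdot2^s/|V|\rceil$. For a uniformly random affine map $g$, the events $g(r)<\tau$ are pairwise independent, and each has probability between $8/|V|$ and $9/|V|$.

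By Chebyshev's inequality, the probability that no $r\in V$ satisfies $g(r)<\tau$ is at most $1/8$. By a union bound, the probability that some $r\in W$ satisfies it is at most $9/72=1/8$. Hence the $g$-least element of $V$ lies in $W$ with probability at most $1/4$.

For $K$ independent maps, Hoeffding's inequality bounds the probability of failure on this pair by $e^{-K/8}$. There are at most $2^{(n+2)(50s+1)}=2^{K/8}$ light pairs, so some choice of maps works for all of them. ∎

**Proof of Theorem 5.** The advice consists of the maps from Lemma 7. Consider the following procedure, whose inputs are a set $R\subseteq\{0,1\}^s$ and a sample $S$. Starting from $Z=\emptyset$, it repeats three steps at most $50s$ times.

1. For $j=1,\dots,K$, let $r_j$ be the $g_j$-least element of $R\cap V(Z)$.
2. Let $H$ be a circuit for the majority vote of $C_{r_1},\dots,C_{r_K}$, with ties resolved as $0$. If $H$ is consistent with $S$, output $H$ and stop.
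3. Add to $Z$ the lexicographically least example of $S$ that $H$ misclassifies.

If $R\cap V(Z)$ is empty or the repetitions are exhausted, the procedure outputs a constant. The learner obtains $R$ by applying Lemma 6 to the instances occurring in $S$, and then runs the procedure. This takes polynomial time.

Fix $C\in\mathcal C_{n,s}$. Call the run with $R=\{0,1\}^s$ and $S=G(C)$ the *ideal run*. During this run, $V(Z)$ always contains a description of $C$.

An example $e$ chosen in Step 3 is misclassified by at least $K/2$ of the voters. By Lemma 7, the pair $(Z,e)$ is not light, so adding $e$ multiplies $|V(Z)|$ by less than $71/72$. Since $(71/72)^{50}<1/2$, this happens fewer than $50s$ times. The ideal run thus stops in Step 2, with a circuit for $C$.

Let $T$ consist of the final set $Z$ and of the correctly labelled instances in $\mathrm{Enc}(r)$, for each of the at most $50sK$ descriptions $r$ selected during the ideal run. The size of $T$ is polynomial in $n+s+k$.

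Now let $S$ be as in the theorem. By Lemma 6, $R$ contains all the selected descriptions. We claim that the learner reproduces the ideal run. Suppose both runs begin an iteration with the same $Z$. The $g_j$-least element of $V(Z)$ belongs to $R$, so both choose the same $r_j$ and the same $H$. If $H$ differs from $C$, the least misclassified example in $G(C)$ belongs to $T$, so both add that example. Otherwise both stop. The claim follows by induction. ∎

**Corollary 8.**

(a) *A class is teachable if and only if it is completable. The same equivalence holds on average.*

(b) *Every class can be taught approximately. For every $k\ge2$, a number of examples polynomial in $n+s+k$ ensures that an efficient learner, on every consistent superset, errs on at most a $1/k$ fraction of $X_n$.*

**Proof.** For (a), a teachable class is clearly completable. Conversely, let $p$ be as in Definition 4 and put $k=p(n+s)$. Use the learner from Theorem 5 if $|S|\le(1-1/k)2^n$, and the completing learner otherwise. The teacher supplies the union of the two sets $T$. This argument applies to each concept separately, so it also proves the average-case statement.

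For (b), replace the completing learner with one that outputs a lookup table for $S$. ∎

**Remark 9.** Suppose that some language in $\mathrm{DTIME}(2^{O(m)})$ requires SAT-oracle circuits of size $2^{\Omega(m)}$ on all large input lengths $m$. Klivans and van Melkebeek (2002) show that one can then compute, in time polynomial in $\ell$, a list of strings on which every SAT-oracle circuit of size $\ell$ has acceptance frequency within $1/10$ of its acceptance probability.

For a fixed light pair, a polynomial-size SAT-oracle circuit decides, given $g$, whether the $g$-least element of $V$ lies in $W$. Since $1/4+1/10<1/2$, the list can replace the maps of Lemma 7. Under this hypothesis, Theorem 5 and Corollary 8 therefore hold for deterministic learners without advice.

## 4 Relation to PAC Learning

Say that $\mathcal C$ is *sample-efficiently learnable* if there are a polynomial $m$ and a randomized algorithm, possibly with advice, that behaves as follows for every $C\in\mathcal C_{n,s}$ and every distribution on $X_n$:

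- it uses at most $m(n+s)$ random examples and membership queries;
- it runs in time polynomial in $2^n+s$;
- it outputs a truth table whose expected error is at most $1/5$.

Polynomial-time PAC learnability, with or without membership queries, is a special case.

**Theorem 10.** *Every sample-efficiently learnable class is teachable.*

**Proof.** By Corollary 8, it suffices to construct a learner whose running time and advice are polynomial in $2^n+s$. We boost the given algorithm $A$ by weight doubling, in the manner of Clarkson (1995). The examples must be drawn in a way that does not depend on which superset of the teacher's sample is available.

Given $S$, the learner computes hypotheses $h_1,\dots,h_J$, where $J=5(n+s+2)$, and outputs their majority vote. In round $t$, it assigns to *every* pair $(x,y)\in X_n\times\{0,1\}$, whether or not it occurs in $S$, the weight
$$w_t(x,y)=2^{|\{i<t\,:\,h_i(x)\ne y\}|}.$$
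It obtains $h_t$ by running $A$ and answering its requests as follows.

- A membership query is answered by lookup in $S$.
- For a random example, the learner orders all $2^{n+1}$ pairs by repeatedly drawing an unlisted pair with probability proportional to its weight. It returns the first pair in this order that belongs to $S$.

If a request cannot be answered, the learner outputs a constant.

Suppose first that $S=G(C)$. Conditioned on the step at which a member of $G(C)$ is first drawn, that member is distributed in proportion to $w_t$. Thus $A$ receives independent examples from the distribution that $w_t$ induces on $G(C)$.

Let $\Phi_t$ be the total $w_t$-weight of $G(C)$, and let $\varepsilon_t$ be the error of $h_t$ under this distribution. Then $\Phi_{t+1}=(1+\varepsilon_t)\Phi_t$, and hence $\mathbb E[\Phi_{J+1}]\le2^n(6/5)^J$. If the majority vote errs anywhere, then $\Phi_{J+1}\ge2^{J/2}$. Since $(6/(5\sqrt2))^5<1/2$, Markov's inequality bounds the probability of this event by
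$$2^n\Bigl(\frac{6}{5\sqrt2}\Bigr)^J\le2^{-s-2}.$$

All weighted draws can be implemented, up to a total statistical error of $2^{-s-2}$, with a number of fair coins polynomial in $2^n+s$. By a union bound, one coin string succeeds for every $C\in\mathcal C_{n,s}$. We fix it as advice.

Let $T$ consist of the at most $J\cdot m(n+s)$ examples supplied to $A$, including answers to queries, in the run on $G(C)$. Suppose $T\subseteq S\subseteq G(C)$. As long as the run on $S$ agrees with the run on $G(C)$, both make the same next query or produce the same next ordering. The answer to that query belongs to $T$, as does the first member of $G(C)$ in that ordering. The runs therefore agree throughout, and the learner outputs $C$. ∎

**Corollary 11.**

(a) *Every class in which $C_r$ depends only on the first $O(n)$ bits of $r$ is teachable.*

(b) *For every constant $t$, conjunctions of $t$ DNF formulas are teachable.*

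**Proof.** In (a), exhaustive search finds a consistent concept in time polynomial in $2^n+s$.

In (b), the target is equivalent to a DNF formula with at most $s^t$ terms. Given $m$ examples, enumerate all $3^n$ terms, discard those satisfied by a negative example, and cover the positive examples greedily. This produces a consistent formula with at most $s^t(1+\ln m)$ terms.

In both cases, Occam's razor (Blumer et al., 1987) shows that polynomially many examples suffice. Theorem 10 now applies. ∎

Part (a) includes the pseudorandom function from the introduction. Hardness of learning thus does not imply hardness of teaching.

## 5 Complexity of Collusion-Free Teaching

By Corollary 8, a hardness proof must involve almost complete samples. Our adversary reveals every label but one.

**Lemma 12.** *Suppose $\mathcal C$ is teachable. For every integer $b\ge1$ there is an integer $a\ge1$ with the following property. For each $\lambda$ in an infinite set, let $n=O(\log\lambda)$ and $s=\lambda^b$, let $Y\subseteq X_n$ have size at least $\lambda^a$, and let $C$ be a random member of $\mathcal C_{n,s}$ that equals $1$ outside $Y$. Then, for all large $\lambda$ in the set, circuits of size polynomial in $\lambda$ distinguish $(C(x))_{x\in Y}$ from a uniform string with advantage at least $1/10$.*

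*If $C=C_r$ for a uniform $r\in\{0,1\}^s$, teachability on average suffices.*

**Proof.** Let $p$ bound the size of the teaching sets. Choose $a$ so that $p(n+\lambda^b)\le\lambda^a/20$ for all large $\lambda$ and all $n\le\lambda$.

Given $z\in\{0,1\}^Y$, the distinguisher picks $x^*\in Y$ uniformly. It labels $Y\setminus\{x^*\}$ according to $z$ and labels $X_n\setminus Y$ by $1$. It runs the learner on this sample, and accepts if the resulting circuit has value $z_{x^*}$ at $x^*$. As $2^n$ is polynomial in $\lambda$, so is the running time.

If $z$ is uniform, the distinguisher accepts with probability exactly $1/2$. If $z$ comes from $C$, then under either hypothesis $C$ has a teaching set of size at most $|Y|/20$ with probability at least $2/3$. The distinguisher accepts whenever $x^*$ does not occur in that set. Its acceptance probability is therefore at least $\frac23\cdot\frac{19}{20}>\frac35$. By averaging, $x^*$ can be fixed without reducing the advantage. ∎

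To apply the lemma, we need arbitrarily large polynomial numbers of pseudorandom labels, on a domain of polynomial size, with a description exponent $b$ that does not depend on $a$.

### 5.1 Teaching Boolean circuits is hard

**Theorem 13.** *If one-way functions exist, the class of Boolean circuits is not teachable.*

**Proof.** Let $F$ be as in Proposition 3(a). Choose $b$ so that, for large $\lambda$, every restriction of every $F(\kappa,\cdot)$ has a circuit description of length $\lambda^b$.

Suppose circuits are teachable, and take $a$ from Lemma 12. Let $n=\lceil a\log\lambda\rceil$, $Y=X_n$, and $C(x)=F(\kappa,x0^{\lambda-n})$ for a uniform key $\kappa$. The truth table of $C$ can be obtained with polynomially many oracle queries. Lemma 12 then contradicts the security of $F$. ∎

**Remark 14.** Under the same assumption, polynomial dependence on $k$ in Corollary 8(b) is necessary: a polynomial number $p$ of examples cannot guarantee error at most $1/(80p)$ for circuits.

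To see this, let the distinguisher withhold $u=\lfloor2^n/(4p)\rfloor\ge2^n/(8p)$ random instances and predict a random one of them. With probability at least $3/4$, none of them occurs in the teaching set. In that case, the learner would err on at most $u/10$ of them. The prediction would thus be correct with probability at least $27/40>3/5$.

### 5.2 Hardness begins at depth three

A *local generator* is a family of maps $\{0,1\}^\lambda\to\{0,1\}^{\lambda^2}$ in which each output bit depends on a constant number $d$ of input bits, and whose output polynomial-size circuits distinguish from uniform only with negligible advantage. By composition, any stretch $\lambda^{1+\varepsilon}$ would do equally well. The existence of such generators is a widely used assumption (Ishai et al., 2008; Daniely and Vardi, 2021).

**Theorem 15.** *Assume that a local generator exists, and let $t(n)\ge1$ be nondecreasing and computable in time polynomial in $n$. Then the class of conjunctions of at most $t(n)$ DNF formulas over $n$ variables is teachable if and only if $t$ is bounded.*

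**Proof.** The bounded case is Corollary 11(b). Suppose that $t$ is unbounded and the class is teachable. Take $a$ from Lemma 12 with $b=4$, and let $\lambda$ range over powers of two. Hidden constants below may depend on $a$ and $d$.

*The labels.* Split the output of the generator into $\lambda$ blocks, thus obtaining maps $P^1,\dots,P^\lambda:\{0,1\}^\lambda\to\{0,1\}^\lambda$. For a seed $\kappa$ and a sequence $j=(j_1,\dots,j_a)\in[\lambda]^a$, put
$$\kappa_0=\kappa,\qquad \kappa_\ell=P^{j_\ell}(\kappa_{\ell-1})\quad(1\le\ell\le a),\qquad z_{j,i}=\kappa_a[i]\quad(i\in[\lambda]).$$
The $\lambda^{a+1}$ bits $z_{j,i}$ are produced by a tree of $O(\lambda^{a-1})$ applications of the generator. Replacing the outputs of these applications by uniform strings, one at a time from the root downwards, shows that $z$ is pseudorandom.

*The instances.* An instance records how one bit of $z$ is computed from the seed, without recording any values of seed bits. Take a complete $d$-ary tree whose leaves have height $0$ and whose root has height $a$. An instance consists of binary fields holding

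- the indices $j_1,\dots,j_a\in[\lambda]$;
- a position $i_v\in[\lambda]$ for each node $v$;
- the truth table of a function $Q_v:\{0,1\}^d\to\{0,1\}$ for each inner node $v$.

Thus $n=\Theta(\log\lambda)$. Call an instance *valid* if, for every inner node $v$ of height $\ell$ with children $v_1,\dots,v_d$,

1. $Q_v$ is the function that computes output bit $i_v$ of $P^{j_\ell}$ from its $d$ inputs, and
2. for each $e\le d$, the $e$th of these inputs is at position $i_{v_e}$.

Let $Y$ be the set of valid instances. They correspond bijectively to the pairs $(j,i_{\mathrm{root}})$, so $|Y|=\lambda^{a+1}$. Validity consists of constantly many conditions, each involving at most $3\log\lambda+2^d$ variables. Hence $X_n\setminus Y$ is defined by a DNF formula $D_0$ with $O(\lambda^3)$ terms.

*The concepts.* Given an instance, assign $\kappa[i_v]$ to each leaf $v$, and evaluate the tree using the functions $Q_v$. If the instance is valid, induction shows that a node $v$ of height $\ell$ has value $\kappa_\ell[i_v]$. In particular, the root has value $z_{j,i_{\mathrm{root}}}$.

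The value of the root is a fixed Boolean function of the $d^a$ leaf values and the bits of the tables $Q_v$. Write this function as a CNF formula with $B$ clauses, where $B$ depends only on $a$ and $d$. For fixed $\kappa$, both $\kappa[i_v]$ and its negation are DNF formulas with at most $\lambda$ terms in the bits of $i_v$. Substituting them turns the clauses into DNF formulas $D_1,\dots,D_B$ with $O(\lambda)$ terms each. Define
$$C_\kappa=\bigwedge_{l=1}^{B}(D_0\vee D_l).$$

This concept equals $1$ outside $Y$, and its labels on $Y$ are the bits of $z$. For large $\lambda$, we have $B\le t(n)$, and the description of $C_\kappa$ has length $O(\lambda^3\log^2\lambda)\le\lambda^4$. Lemma 12 now contradicts the pseudorandomness of $z$. ∎

**Remark 16.** The hard concepts above have few variables compared with their size. Suppose the pseudorandom function or the generator is secure against circuits of size $2^{\lambda^\delta}$, for some $0<\delta\le1$. Then we may pad the instances to $n=\lceil\lambda^{\delta/2}\rceil$ variables, assigning label $1$ whenever the padding is nonzero. The distinguisher has size $2^{O(n)}$, which is still too small to succeed. Under this assumption, both hardness results hold for concepts whose size is a fixed polynomial in $n$.

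### 5.3 Hardness on average is equivalent to one-way functions

**Theorem 17.** *The following statements are equivalent.*

1. *Every class is teachable on average.*
2. *One-way functions do not exist.*

**Proof.** 1 ⇒ 2: Suppose one-way functions exist, and let $F$ be as in Proposition 3(a). Define a class by $C_r(x)=F(r,x0^{s-n})$ if $n\le s$, and $C_r(x)=0$ otherwise. If it were teachable on average, Lemma 12 with $b=1$, $n=\lceil a\log\lambda\rceil$ and $Y=X_n$ would contradict the security of $F$.

2 ⇒ 1: Let $\mathcal C$ be any class. By Corollary 8, it suffices to show that $\mathcal C$ is completable on average. List $X_n$ lexicographically as $x_1,\dots,x_N$, where $N=2^n$.

Define a polynomial-time function $g$ on inputs whose length $\lambda\ge64$ is a power of two. The first $3\log\lambda$ bits specify integers $n,s,i\in[0,\lambda)$. If $n,s\ge1$, $i<2^n\le\lambda$ and $s\le\lambda/2$, let $r$ be the next $s$ bits, and let the output be
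$$\bigl(\lambda,\,n,\,s,\,i,\,C_r(x_1),\dots,C_r(x_i)\bigr).$$
On all other inputs, $g$ outputs a special symbol. Let $I$ be given by Proposition 3(b) with $c=4$.

Fix $n$ and $s$, and let $\lambda$ be the least power of two with $\lambda\ge32sN$. To predict the label of $x_{i+1}$ from the preceding labels, apply $I$ to the displayed tuple, extract the description $r'$ from its output, and predict $C_{r'}(x_{i+1})$.

We bound the expected number of mistakes when $r$ is uniform and the preceding labels are always correct. Suppose first that $r'$ has exactly the conditional distribution of $r$ given these labels. If $\theta$ is the conditional probability that the next label is $1$, the prediction is wrong with probability $2\theta(1-\theta)$. This is at most the binary entropy of $\theta$. By the chain rule, the expected total number of mistakes is at most the entropy of the truth table of $C_r$, and hence at most $s$.

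Each of the relevant triples $(n,s,i)$ occurs with probability $\lambda^{-3}$ and is revealed by the output of $g$. Conditioned on such a triple, the statistical error of $I$ is therefore at most $1/\lambda\le1/N$. Thus the actual predictor makes at most $s+1$ mistakes in expectation. Fix its coins as advice so that this bound is preserved. By Markov's inequality, it makes at most $3(s+1)$ mistakes for at least two thirds of the descriptions $r$.

For such an $r$, let $T$ consist of the examples on which the predictor errs. Given $S\supseteq T$, the learner processes $x_1,\dots,x_N$ in order. It uses the label from $S$ when there is one, and the prediction otherwise. By induction, every label obtained is correct. The running time is polynomial in $2^n+s$, as required. ∎

## 6 Conclusions

The adversary of Goldman and Mathias restricts an efficient learner only by supplying nearly the entire truth table. Teachability is therefore equivalent to completability, and it follows from a very weak form of PAC learnability. The restriction is nevertheless real: under cryptographic assumptions it excludes circuits of depth three. On average, it excludes some class exactly when one-way functions exist.

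Two questions remain open. First, our equivalence with one-way functions concerns average-case teaching only. In the worst case, Theorem 10 shows that every class is teachable if $\mathrm{NP}\subseteq\mathrm{P/poly}$, while Theorem 13 rules this out if one-way functions exist. We do not know the exact boundary between these two conditions. Second, we do not know whether the advice in Theorem 5 can be removed unconditionally.

## Appendix A. Proof of Lemma 6

### A.1 Recovering messages from sparse sets

For every $m\ge1$, we construct sets $E_m(r)\subseteq\{0,1\}^m$ of size polynomial in $m+s$ with the following property. Given $U\subseteq\{0,1\}^m$ with $|U|\le2^{m/4}$, one can compute a list containing every $r$ with $E_m(r)\subseteq U$ in time polynomial in $m+s+|U|$. The argument follows Parvaresh and Vardy (2005) and Guruswami et al. (2009).

Let $h$ be the least power of two with $h\ge2ms$. If $h\ge2^{m/4}$, put $E_m(r)=\{0,1\}^m$. This set has size at most $h^4$ and is contained in no admissible $U$, so the empty list suffices.

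Otherwise, let $\mathbb F$ be the field with $h^2$ elements, and put $t=\lfloor m/(2\log h)\rfloor$. Then $h^t>2^{m/2}/h>2^{m/4}$. Fix an irreducible polynomial $M\in\mathbb F[Y]$ of degree $s$.

Associate with $r$ the polynomial $f$ of degree less than $s$ whose coefficients are the bits of $r$, and let $f_i=f^{h^i}\bmod M$. Define
$$E_m(r)=\{(f_0(y),\dots,f_{t-1}(y)):y\in\mathbb F\},$$
where each tuple is written in binary and padded to length $m$.

Given $U$, let $u$ be the least positive integer with $h^u>|U|$. Then $u\le t$ and $h^u\le h(|U|+1)$. By linear algebra, find a nonzero polynomial $Q\in\mathbb F[Z_0,\dots,Z_{u-1}]$, of degree less than $h$ in each variable, that vanishes on the first $u$ field coordinates of every member of $U$. Such a polynomial exists because there are $h^u$ coefficients and only $|U|$ homogeneous equations.

Suppose $E_m(r)\subseteq U$. The polynomial $Q(f_0(Y),\dots,f_{u-1}(Y))$ vanishes on all of $\mathbb F$ and has degree less than $mhs<h^2$. It is therefore zero. Reducing modulo $M$, we find that $f$, as an element of the field $\mathbb F[Y]/(M)$, is a root of
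$$Q^*(Z)=Q\bigl(Z,Z^h,\dots,Z^{h^{u-1}}\bigr).$$
Distinct monomials of $Q$ yield distinct powers of $Z$, so $Q^*$ is nonzero. Its degree is less than $h^u$.

The algorithm finds all roots of $Q^*$ in this field and outputs those whose coefficients are bits. In characteristic two, irreducible polynomials and roots can be found in deterministic polynomial time (Shoup, 1990; Berlekamp, 1970).

### A.2 Recovering messages from dense sets

We use the following result of Guruswami et al. (2009). For all $m\ge\ell\ge1$ and $\varepsilon>0$, there is a polynomial-time map
$$\mathrm{Ext}:\{0,1\}^m\times\{0,1\}^{O(\log(m/\varepsilon))}\to\{0,1\}^{\lfloor\ell/2\rfloor}$$
whose output is within statistical distance $\varepsilon$ of uniform whenever its first argument has min-entropy at least $\ell$ and its second argument is uniform and independent of the first.

Take $m=8n$, $\ell=2n$ and $\varepsilon=1/(2k)$. For $z\in\{0,1\}^{8n}$, let $\Gamma(z)\subseteq X_n$ be the set of all values $\mathrm{Ext}(z,\cdot)$. Define
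$$\mathrm{Enc}(r)=E_n(r)\;\cup\bigcup_{z\in E_{8n}(r)}\Gamma(z).$$
This set has size polynomial in $n+s+k$.

Let $U\subseteq X_n$ satisfy $|U|\le(1-1/k)2^n$. If $|U|\le2^{n/4}$, apply Section A.1 with $m=n$.

Otherwise $2^{8n}<|U|^{32}$, so we can afford to compute
$$U'=\{z\in\{0,1\}^{8n}:\Gamma(z)\subseteq U\}$$
by enumeration. We claim that $|U'|<2^{2n}$. If not, the uniform distribution on $U'$ has min-entropy at least $2n$. The output of the extractor on this source always lies in $U$, and so has distance at least $1/k>\varepsilon$ from uniform, a contradiction.

Finally, $\mathrm{Enc}(r)\subseteq U$ implies $E_{8n}(r)\subseteq U'$. Applying Section A.1 to $U'$ with $m=8n$ completes the proof. ∎
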